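\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qEA}{q_{\rm EA}}
\newcommand{\bc}{\beta_{\rm c}}

\begin{document}

\begin{center}
{\Large\bf Terraces at a frozen boundary:\\[2pt]
how far replica symmetry breaking can evolve across layers}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf\boldmath
Yoshino's replica theory of deep perceptron networks predicts layer-by-layer glass transitions, each of which adds one step of replica symmetry breaking (RSB) to the layers already frozen. It also predicts that the frozen region grows only as the logarithm of the load $\alpha$. We examine how far these predictions extend. First, we prove that the logarithmic law fails in the saddle point equations of that theory. For $\alpha\ge10^7$, at any depth and with any finite number of RSB steps, every solution containing a liquid layer is linearly unstable. Second, we prove that the cascade itself occurs in a homogeneous chain of weakly coupled spherical spin glasses between frozen boundaries. One fixed interaction produces an infinite sequence of transitions which accumulate geometrically at a positive temperature. After the $n$-th transition, in a sufficiently deep chain, the $l$-th layer has exactly $n-l+1$ steps of RSB for $l\le n$, the steps of different layers are aligned, and the center is liquid. Within a class of such chains, with weak coupling and a non-degenerate discontinuous transition in each layer, an explicit number $B$ decides the outcome. The cascade is infinite if $B<1$ and stops after one layer if $B>1$.}

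\tableofcontents

\section{Introduction}

Training data constrain a deep neural network only at its two ends. How the constraints spread into the hidden layers is a basic question for the statistical mechanics of learning, which began with Gardner's analysis of the perceptron \cite{gardner}. Yoshino \cite{Y20} proposed an answer for networks of width $N$ and depth $L$ storing $M=\alpha N$ patterns. He derived replica equations whose order parameters depend on the layer $l$, and solved them numerically. The equations were later argued to become exact for sparse but highly connected networks \cite{Y23}, and solid and liquid layers have been reported in simulations \cite{thermal}.

Two predictions of \cite{Y20} concern us here.
\begin{itemize}
\item[1)] {\it Terraces.} The layers become glassy one at a time, starting at the boundaries. Each transition adds a step to the Parisi functions of all layers frozen earlier, and these steps are aligned. The hierarchy of states \cite{MPV} thus loses one level per layer on the way to the liquid center.
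\item[2)] {\it Logarithmic penetration.} The $l$-th transition occurs at $\alpha_{\rm g}(l)\simeq2.7\,e^{1.03\,l}$. The glass then has thickness $\xi\propto\ln\alpha$, and a deep enough network has a liquid center at every load. From this law a storage capacity exponential in $L$ was inferred.
\end{itemize}
Both predictions extrapolate numerical solutions for the first few layers. In the present paper we ask whether they can hold for arbitrarily many layers.

For prediction 2) the answer is negative. We prove a lower bound on the order parameter which holds for every solution of the saddle point equations of \cite{Y20} (Theorem~\ref{thm-network}). It implies that every continuous layering transition satisfies $\alpha_{\rm g}(l)\le10^7$, and that beyond this load no linearly stable solution has a liquid layer. This applies to random inputs/outputs and to the Bayes optimal teacher-student setting.

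For prediction 1) we construct an example in which the answer is positive (Theorem~\ref{thm-chain}). It is a chain of identical spherical spin glasses, weakly coupled to their neighbors and frozen at both ends. We determine the RSB structure of every layer at every temperature above the bulk transition, provided that the chain is deep enough. There are infinitely many layering transitions, and they build exactly the terraces of 1). The phenomenon is not automatic, however. The breaking of replica symmetry in a layer screens the influence of the boundary on the next layer. The strength of this screening is an explicit number $B$, and for $B>1$ the cascade ends after the first layer.

Layering and wetting are classical topics in adsorption \cite{deOliveira,pandit}. Glasses with frozen boundaries have been studied by replica methods in Kac models \cite{franz}, and in analogy with wetting \cite{biroli}. On the rigorous side, a layered glass is a multi-species model. Synchronization of the overlaps in such models is due to Panchenko \cite{panchenko}. We rely on the free-energy formula of Bates and Sohn \cite{BS1,BS2}, who also showed that species with a quadratic interaction have equal levels of RSB. Exact counts of RSB steps are difficult to prove. Aronow and Lopatto \cite{AL} recently obtained arbitrary finite numbers of steps, and transitions from $r$ to $r+1$ steps, by an iterative construction of the interaction. In our example a single interaction of degree six gives every number of steps, and consecutive numbers appear side by side in one sample. We know of no earlier proof of such a cascade in a homogeneous system, and no earlier statement of the criterion $B<1$.

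The paper is organized as follows. Sec.~\ref{sec-model} introduces the two models. Sec.~\ref{sec-replica} states and discusses the results, and sec.~\ref{sec-conclusion} lists their limitations. The proofs are given in appendices \ref{app-network}, \ref{app-free} and \ref{app-rsb}.

\section{Model}\label{sec-model}

\subsection{Multi-layer perceptron network}

The network of \cite{Y20} has layers $l=0,1,\dots,L$ of $N$ Ising neurons. In the pattern $\mu=1,\dots,M$ they obey
\begin{equation}
S^\mu_{l,i}={\rm sgn}\Big(\frac1{\sqrt N}\sum_{j}J_{l,ij}S^\mu_{l-1,j}\Big),\qquad \sum_jJ_{l,ij}^2=N .
\end{equation}
The patterns on the layers $0$ and $L$ are imposed. The inputs are random, and the outputs are either random or produced by a teacher network. Our result on this model is a theorem about its replica equations, which we recall in sec.~\ref{sec-network}.

\subsection{Multi-layer spherical glass}\label{sec-chain-model}

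Our example has the same geometry. Layer $l$ carries a vector ${\bf S}_l\in\mathbb R^N$ with $|{\bf S}_l|^2=N$, and ${\bf S}_0$, ${\bf S}_L$ are frozen. Two configurations have overlaps $R_l={\bf S}_l\cdot{\bf S}'_l/N$, so that $R_0=R_L=1$. The Hamiltonian is a centered Gaussian function with $\E\,H({\bf S})H({\bf S}')=N\,\Xi(R)$, where
\begin{equation}
\Xi(q)=\sum_{l=1}^{L-1}f(q_l)+\epsilon\sum_{l=1}^{L}g(q_{l-1})g(q_l),\qquad q_0=q_L=1 .
\end{equation}
The simplest case is $f(q)=g(q)=q^3$. Each layer is then a spherical $3$-spin glass, and triplets of spins in adjacent layers have random couplings of relative variance $\epsilon$.

Let $u(q)=-\ln(1-q)-q$. We make two assumptions.
\begin{itemize}
\item[(A1)] $f$ and $g$ are entire functions with non-negative Taylor coefficients, and $g(1)=1$. Their lowest degrees satisfy $3\le p_f\le2p_g$.
\item[(A2)] The ratio $u/f$ attains its minimum $b_*$ over $(0,1)$ at a single point $q_*$, and $(u/f)''(q_*)>0$.
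\end{itemize}
Assumption (A2) says that an isolated layer has an ordinary discontinuous glass transition at $\beta^2=b_*$ \cite{CS,talagrand}. It holds for $f=q^p$ with $p\ge3$, because $u/f=\sum_{j\ge2}q^{j-p}/j$ diverges at both ends and has a positive second derivative in $\ln q$. By perturbation it also holds for $f=q^pe^{\tau(q-1)}$ with small $\tau>0$.

\section{Replica theory}\label{sec-replica}

\subsection{Perceptron network}\label{sec-network}

\subsubsection{Saddle point equations}

Fix $k\ge0$ and $m_0,\dots,m_k\in[0,1]$. Given a function $\varphi$ and numbers $0=t_{-1}\le t_0\le\dots\le t_k$, set $\varphi_{k+1}=\varphi$ and
\begin{equation}\label{eq-recursion}
\varphi_i(h)=\frac1{m_i}\ln\int Dz\,e^{m_i\varphi_{i+1}(h+\sqrt{t_i-t_{i-1}}\,z)} .
\end{equation}
Here $Dz$ is the standard Gaussian measure, and $m_i=0$ means a plain average. Let $h_{-1}=0$. Draw $h_i$ from the Gaussian of mean $h_{i-1}$ and variance $t_i-t_{i-1}$, reweighted by $e^{m_i\varphi_{i+1}(h_i)}$. We write ${\cal K}_i[\varphi;t]=\E\,\varphi_{i+1}'(h_i)^2$, and denote the standard Gaussian distribution function by ${\cal N}$.

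The order parameters are $0\le q_0(l)\le\dots\le q_k(l)\le1$ for the spins and $0\le Q_0(l)\le\dots\le Q_k(l)<1$ for the bonds, with $q_i(0)=q_i(L)=1$. For $l=1,\dots,L$ the equations are
\begin{gather}
\lambda_i(l)=q_i(l-1)Q_i(l)q_i(l),\qquad
\kappa_i(l)={\cal K}_i\Big[\ln{\cal N}\big(\,\cdot\,/\sqrt{1-\lambda_k(l)}\big);\lambda(l)\Big],\label{eq-kappa}\\
Q_i-Q_{i-1}=G_{i-1}G_i\,(a_i-a_{i-1}),\qquad a_i=\alpha\,q_i(l-1)q_i(l)\kappa_i(l).\label{eq-bond}
\end{gather}
In \eqref{eq-bond} the argument $l$ is implicit, $Q_{-1}=a_{-1}=0$, $G_k=1-Q_k$ and $G_{i-1}=G_i+m_i(Q_i-Q_{i-1})$. For $l=1,\dots,L-1$ we have in addition
\begin{equation}\label{eq-spin}
\begin{gathered}
q_i(l)={\cal K}_i[\ln2\cosh;e(l)],\\
e_i(l)=q_i(l-1)Q_i(l)\kappa_i(l)+Q_i(l+1)q_i(l+1)\kappa_i(l+1).
\end{gathered}
\end{equation}
For $0=m_0<\dots<m_k<1$ these are the equations for random inputs/outputs in appendix B of \cite{Y20}. Our $\varphi$ and $e$ are $-f$ and $-\epsilon$ there, and \eqref{eq-bond} follows by subtracting consecutive equations for $1/G_i$. The choice $k=0$, $m_0=1$ gives the teacher-student equations of appendix C of \cite{Y20} under the Nishimori condition.

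\subsubsection{The end of the liquid phase}

Put $\qEA(l)=q_k(l)$, and call layer $l$ liquid if $\qEA(l)=0$. If layer $n+1$ is liquid, then $Q_k(n+1)=0$ and $\kappa_k(n+1)=2/\pi$. A small value $\delta q$ of $q_k(n+1)$ produces $\delta Q=\alpha(2/\pi)\qEA(n)\,\delta q$ through \eqref{eq-bond}. Through \eqref{eq-spin} this returns $(2/\pi)\qEA(n)\,\delta Q$, and the layer on the other side adds a non-negative term. Thus one iteration multiplies the perturbation by at least
\begin{equation}
\Gamma=\alpha\,\big(2\qEA(n)/\pi\big)^2,
\end{equation}
and the solution is linearly unstable if $\Gamma>1$.\footnote{For $n=0$ we have $\Gamma=1$ at $\alpha=\pi^2/4\simeq2.47$, while \cite{Y20} quotes $2.03$ for the first transition. We use only the equations of that paper, and none of its numerical values, in our proofs.}

\begin{theorem}\label{thm-network}
Let $\alpha\ge10^7$, and let $L$, $k$ and $m_0,\dots,m_k$ be arbitrary. For a solution of \eqref{eq-kappa}--\eqref{eq-spin}, let $n\le L-1$ be the largest integer such that none of the layers $1,\dots,n$ is liquid. Then
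\[
\qEA(l)\ge0.015\qquad(0\le l\le n).
\]
In particular, if the solution has a liquid layer, it is linearly unstable with $\Gamma>900$.
\end{theorem}

A continuous transition of the next liquid layer requires solutions in which its order parameter is positive and arbitrarily small. Hence $\alpha_{\rm g}(l)\le10^7$ for every $l$ at which such a transition occurs. The fit $2.7\,e^{1.03\,l}$ violates this bound from $l=15$ on, so it cannot be used to infer an exponential storage capacity.

The reason is simple. At large $\alpha$ the bonds are nearly frozen even where the spin overlap is small. The spin equation then reduces to $q(l)\simeq\frac2\pi[q(l-1)+q(l+1)]$. Since $4/\pi>1$, its solutions oscillate, and a positive profile cannot decay gradually to zero.

\subsection{Spherical glass}

\subsubsection{Free energy}

The order parameters are now non-decreasing right-continuous functions $q(\cdot,l):[0,1)\to[0,1)$, bounded away from $1$, for $l=1,\dots,L-1$. A layer has $k$ steps of RSB if $q(\cdot,l)$ takes exactly $k+1$ values. It is liquid if $q(\cdot,l)=0$. Define
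\begin{gather}
\chi_l(r)=1-r-\int_0^1\big(q(x,l)-r\big)_+dx,\\
{\cal P}=\frac{\beta^2}2\Big[\Xi({\bf 1})-\int_0^1\Xi(q(x,\cdot))\,dx\Big]
+\frac12\sum_{l=1}^{L-1}\int_0^1\Big(\frac1{\chi_l(r)}-\frac1{1-r}\Big)dr .\label{eq-CS}
\end{gather}
Let $Z$ be the average of $e^{-\beta H}$ over the product of spheres. We use the following result of Bates and Sohn \cite[Corollary 2.3 and Theorem 2.13]{BS2}, written in our notation: {\it if $\Xi$ is entire with non-negative coefficients and convex on $[0,1]^{L-1}$, then $N^{-1}\ln Z\to\inf{\cal P}$ almost surely, and the infimum is attained.} Appendix~\ref{app-free} shows that $\Xi$ is convex for small $\epsilon$ and that the minimizer is unique. From now on $q(x,l)$ denotes this minimizer, so no ansatz is made.

\subsubsection{Successive glass transitions}

The bulk transition point and the screening number are defined by
\begin{equation}\label{eq-B}
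\bc^2=\min_{0<q<1}\frac{u(q)}{f(q)+\epsilon g(q)^2},\qquad
B=\frac{g(q_*)}{g'(q_*)}\,\frac{q_*^2}{(1-q_*)\,\big(2u(q_*)-q_*^2\big)} .
\end{equation}
We also put
\begin{equation}
z_*=g(q_*),\qquad \omega=\frac{u''(q_*)-b_*f''(q_*)}{g'(q_*)^2}>0,\qquad \rho=(1-B)\frac{b_*\epsilon}{\omega}.
\end{equation}

\begin{theorem}\label{thm-chain}
Assume (A1), (A2) and $B\ne1$. There is $\epsilon_0=\epsilon_0(f,g)>0$ such that the following holds for $0<\epsilon<\epsilon_0$, $0<\beta<\bc$ and $L\ge6+1/(\bc^2-\beta^2)$.

There are an integer $n=n(\beta)$ with $0\le n\le L/2-3$, points $0<x_1<\dots<x_n<x_{n+1}=1$ and positive numbers $q^{(k)}_l$ for $1\le l\le k\le n$, all independent of $L$, such that for $l\le L/2$
\begin{equation}\label{eq-terrace}
q(x,l)=q(x,L-l)=
\begin{cases}
q^{(k)}_l&\text{if }x_k\le x<x_{k+1}\text{ with }l\le k\le n,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The number $q^{(k)}_l$ is strictly increasing in $k$ and strictly decreasing in $l$. Thus layer $l\le n$ has exactly $n-l+1$ steps of RSB, and the layers $n<l<L-n$ are liquid. Moreover:
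\begin{itemize}
\item[(a)] If $B<1$, there are $0=\beta_0<\beta_1<\beta_2<\cdots$ converging to $\bc$ such that $n(\beta)=n$ on $(\beta_n,\beta_{n+1}]$. For $n\ge1$,
\begin{equation}\label{eq-betan}
\bc^2-\beta_n^2=\frac{b_*z_*(1-z_*)}{f(q_*)}\;\epsilon\,\rho^{\,n-1}\,e^{O(n\sqrt\epsilon)},
\end{equation}
where the implied constant depends only on $f$ and $g$.
\item[(b)] If $B>1$, there is $\beta_1<\bc$ such that $n(\beta)=0$ for $\beta\le\beta_1$ and $n(\beta)=1$ for $\beta_1<\beta<\bc$.
\end{itemize}
\end{theorem}

Note that $\epsilon_0$ does not depend on $n$, $\beta$ or $L$. The whole cascade takes place at one fixed coupling.

Both cases occur. At $q_*$ we have $f/f'=u/u'$. If $g=f$, this gives $B=q_*u(q_*)/(2u(q_*)-q_*^2)$. Then $B<1$ always holds, because
\begin{equation}
(2-q)u(q)-q^2=\sum_{j\ge3}\frac{j-2}{j(j-1)}\,q^j>0 .
\end{equation}
For $f=g=q^3$ the values are $q_*\simeq0.645$, $B\simeq0.69$ and $\rho\simeq0.31\,\epsilon$. On the other hand, the chain with only $4$-spin interactions has $f=q^4$ and $g=q^2$. Then $u(q_*)=q_*^2/(4(1-q_*))$, and $B=q_*/(2q_*-1)>1$.

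The number $B$ compares two effects. A neighbor which is more rigid than the bulk glass raises the overlap of a layer directly. It also lowers the point $x_l$ of that layer, which reduces the overlap by a fraction $B$ of the direct gain. For $B<1$ some excess rigidity survives and is passed to the next layer. For $B>1$ the first layer becomes a worse substrate than the bulk glass as $\beta$ approaches $\bc$.

\subsubsection{Overlap distributions}

When $f$ contains all high powers, the terraces can be read off directly from the Gibbs measure.

\begin{proposition}\label{prop-gibbs}
In the setting of Theorem~\ref{thm-chain}, suppose that $g=f$ and that all Taylor coefficients of $f$ of degree at least $p_f$ are positive. Sample two configurations from the Gibbs measure and average over the disorder. As $N\to\infty$, the vector $(R_l)_{1\le l\le L/2}$ converges in law to $(q(X,l))_{1\le l\le L/2}$, where $X$ is uniform on $[0,1)$.
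\end{proposition}

An example is $f=g=q^3e^{\tau(q-1)}$ with small $\tau>0$. With limiting probability $x_{k+1}-x_k$, two replicas have positive overlap in the first $k$ layers and zero overlap from there to the center. Their overlap $q_1^{(k)}$ in the first layer therefore reveals the depth at which they separate.

\subsubsection{Beyond the bulk transition}

\begin{proposition}\label{prop-bulk}
Assume (A1), and let $\epsilon$ be small enough that $\Xi$ is convex. For $\beta>\bc$ and any $L$, there are at most $\beta^2/(\beta^2-\bc^2)$ consecutive liquid layers.
\end{proposition}

\subsection{Summary}

In both models an arbitrarily thick liquid center is possible only up to a finite strength of the constraints. In the spherical glass with $B<1$, the thickness of the glassy region diverges at that point as $\xi=n(\beta)\asymp\ln[1/(\bc-\beta)]$. The number of RSB steps in the first layer equals this thickness.

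\section{Conclusion and outlook}\label{sec-conclusion}

\subsection{Conclusion}

A hierarchy of states which loses exactly one level per layer is realized, to arbitrary depth, by a homogeneous Hamiltonian with interactions between adjacent layers. The law $\xi\propto\ln\alpha$, in contrast, can describe the equations of \cite{Y20} only over a bounded range of loads.

Our results have the following limitations.
\begin{itemize}
\item Theorem~\ref{thm-network} concerns the replica equations. It does not say whether they describe the microscopic network. The constant $10^7$ has not been optimized.
\item The terraces are proved for the spherical glass at weak coupling, and not for the perceptron network. In our example a new step appears at $x=1$ with a finite height in the newly frozen layer. In \cite{Y20} it grows continuously from zero and is slightly rounded.
\item We have not treated $B=1$, and for $\beta\ge\bc$ we have not determined the order parameters.
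\end{itemize}

\subsection{Outlook}

It would be interesting to locate the load at which the liquid center of the network equations disappears, and to find out whether infinitely many transitions precede it. A second question is whether a semi-infinite chain with $B<1$ has infinitely many discrete steps throughout an interval of temperatures below the bulk transition.

\appendix

\section{Lower bound for the perceptron network}\label{app-network}

\subsection{Three inequalities}

\begin{lemma}\label{lem-three}
Every solution of \eqref{eq-kappa}--\eqref{eq-spin} satisfies
\[
Q_k\ge(1-Q_k)^2a_k,\qquad q_k\ge(1-q_k)^2e_k,\qquad \kappa_k\ge2/\pi
\]
in each layer where these quantities are defined.
\end{lemma}

\begin{proof}
{\it Bonds.} All $G_i$ are at least $1-Q_k>0$, so \eqref{eq-bond} gives $a_i\ge a_{i-1}$. Summing \eqref{eq-bond} over $i$ gives the first inequality.

{\it Spins.} We use the standard diffusion form of \eqref{eq-recursion} (see \cite{AC}). Let $m(t)=m_i$ on $(e_{i-1},e_i)$. Let $\varphi(t,h)$ solve $\partial_t\varphi+\frac12(\varphi''+m\varphi'^2)=0$ with $\varphi(e_k,h)=\ln2\cosh h$. The process $dh=m\varphi'dt+dW$, started at $0$, has the law of $h_i$ at time $e_i$. The derivatives $\varphi',\varphi'',\varphi'''$ are bounded, and It\^o's formula gives
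\[
d\varphi'=\varphi''dW,\qquad d\varphi''=-m\varphi''^2dt+\varphi'''dW .
\]
So $\E\varphi''$ decreases in time to its final value $\E(1-\tanh^2h_k)=1-q_k$. Hence $q_k\ge\int_0^{e_k}\E\varphi''^2dt\ge e_k(1-q_k)^2$.

{\it The factor $\kappa$.} By \eqref{eq-recursion}, $\varphi'_{i+1}(h_i)$ is a martingale, so $\kappa_k\ge\varphi_0'(0)^2$. If all $m_i$ were $1$, the recursion would give $\bar\varphi_i(h)=\ln{\cal N}(h/\sqrt{1-\lambda_{i-1}})$, with $\lambda_{-1}=0$. Since $\bar\varphi_0'(0)=\sqrt{2/\pi}$, it suffices to prove $\varphi_i'\ge\bar\varphi_i'$ by downward induction.

Write $T_m$ for step $i$ of \eqref{eq-recursion} with parameter $m$. We may assume that its variance $s$ is positive. Consider the probability measure
\[
\nu_{m,h}(dy)\propto e^{m\bar\varphi_{i+1}(y)-(y-h)^2/2s}dy .
\]
It increases stochastically with $h$, because its likelihood ratios are monotone. Now
\[
(T_m\varphi_{i+1}-T_m\bar\varphi_{i+1})(h)=\frac1m\ln\int e^{m(\varphi_{i+1}-\bar\varphi_{i+1})}d\nu_{m,h},
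\]
with a plain average for $m=0$. By the induction hypothesis this is non-decreasing in $h$. Next, $(T_m\bar\varphi_{i+1})'=\int\bar\varphi'_{i+1}d\nu_{m,h}$. Its derivative in $m$ is the covariance of the decreasing function $\bar\varphi'_{i+1}$ and the increasing function $\bar\varphi_{i+1}$, which is non-positive. Therefore $\varphi_i'\ge(T_{m_i}\bar\varphi_{i+1})'\ge(T_1\bar\varphi_{i+1})'=\bar\varphi_i'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-network}}

Write $q(l)=q_k(l)$, $Q(l)=Q_k(l)$, $c=2/\pi$ and $\delta=0.03$. For $1\le l\le L-1$, Lemma~\ref{lem-three} gives
\begin{align}
q(l)&\ge c\,(1-q(l))^2\,[\,q(l-1)Q(l)+Q(l+1)q(l+1)\,],\label{eq-ineq-q}\\
Q(l)&\ge\alpha c\,(1-Q(l))^2\,q(l-1)q(l).\label{eq-ineq-Q}
\end{align}

We first show that $q(l-1)\ge\delta/2$ and $q(l)>0$ imply $Q(l)\ge0.965$. By \eqref{eq-ineq-Q}, $Q(l)>0$. If $q(l)\ge\delta$, then $(1-Q(l))^2\le2/(\alpha c\delta^2)<0.02^2$. If $q(l)<\delta$, insert $q(l)\ge c(1-\delta)^2q(l-1)Q(l)$ into \eqref{eq-ineq-Q} and divide by $Q(l)$. This gives
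\[
1-Q(l)\le\frac{2}{\sqrt\alpha\,c\,\delta(1-\delta)}<0.035 .
\]

We now prove $q(j)\ge\delta/2$ for $j\le n$ by induction, starting from $q(0)=1$. Suppose that it holds for all smaller indices. Then $Q(1),\dots,Q(j)\ge0.965$. We may assume $q(j)<\delta$. Let $l_0<j$ be the last index with $q(l_0)\ge\delta$, and put $r=j-l_0$ and $p_s=q(l_0+s)$. Since $0.965\,c\,(1-\delta)^2>0.578>1/\sqrt3$, \eqref{eq-ineq-q} gives, for every $1\le r'\le\min(r,5)$,
\[
\sqrt3\,p_s\ge p_{s-1}+p_{s+1}\quad(1\le s<r'),\qquad \sqrt3\,p_{r'}\ge p_{r'-1}.
\]
Multiply the $s$-th inequality by $\sin(s\pi/6)$ and sum over $s\le r'$. As $\sqrt3=2\cos(\pi/6)$, all intermediate terms cancel, and
\[
p_{r'}\sin\frac{(r'+1)\pi}6\ge\frac{p_0}2\ge\frac\delta2 .
\]
This is impossible for $r'=5$. So $r\le4$, and the choice $r'=r$ gives $q(j)\ge\delta/2$.

Finally $\Gamma\ge10^7c^2(0.015)^2>900$. \qed

\section{Free energy of the spherical glass}\label{app-free}

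\subsection{Convexity and the optimality condition}

Write $2g(q)g(q')=[g(q)+g(q')]^2-g(q)^2-g(q')^2$. The first term is convex on $[0,1]^2$, and the boundary terms $g(q_1)$, $g(q_{L-1})$ of $\Xi$ are convex. By (A1), $(g^2)''\le Cf''$ on $[0,1]$. For small $\epsilon$ we thus have
\begin{equation}\label{eq-hessian}
\nabla^2\Xi\ge\tfrac12\,{\rm diag}\,f''(q_l)\ge0\quad\text{on }[0,1]^{L-1}.
\end{equation}

Let $\mu$ be the law of the vector $q(X,\cdot)$ for uniform $X$, and let $\mu_l$ be its marginals. Put $b=\beta^2$ and
\begin{equation}\label{eq-U}
U(q)=b\,\Xi(q)-\sum_{l=1}^{L-1}u_l(q_l),\qquad u_l(q)=\int_0^q\frac{q-r}{\chi_l(r)^2}\,dr .
\end{equation}
The next lemma is the multi-layer form of Talagrand's criterion \cite{talagrand}. The idea of relaxing the problem to arbitrary measures is from \cite{CIM}; see \cite{convexCS} for spherical models.

\begin{lemma}\label{lem-opt}
The minimizer of \eqref{eq-CS} is unique and satisfies $q(x,l)=q(x,L-l)$. Every point in the support of $\mu$ maximizes $U$ on $[0,1)^{L-1}$.
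\end{lemma}

\begin{proof}
Regard ${\cal P}$ as a function of an arbitrary probability measure $\mu$ with compact support in $[0,1)^{L-1}$. Replacing $\mu$ by the monotone coupling of its marginals leaves each $\chi_l$ unchanged. By the rearrangement inequality it does not decrease $\int g(q_{l-1})g(q_l)d\mu$. So a minimizer of \eqref{eq-CS} also minimizes ${\cal P}$ over all such measures.

The first term of ${\cal P}$ is affine in $\mu$. The others are strictly convex in $\chi_l$, which is affine in $\mu_l$ and determines it. Hence the marginals of a minimizer are unique, and so are their quantile functions $q(\cdot,l)$. Symmetry follows from uniqueness.

The derivative of ${\cal P}((1-t)\mu+t\delta_q)$ at $t=0$ is $\frac12[\int Ud\mu-U(q)]$. It is non-negative for every $q$. Since $U$ is continuous, the last claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-bulk}}

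Suppose that $r$ consecutive layers are liquid, so that $u_l=u$ on them. Let $\bar q$ be a minimizer in \eqref{eq-B}. Take a point in the support of $\mu$ and change these $r$ coordinates from $0$ to $\bar q$. Then $U$ changes by at least
\[
r\,(b-\bc^2)\,[f(\bar q)+\epsilon g(\bar q)^2]-b\,\epsilon g(\bar q)^2 .
\]
By Lemma~\ref{lem-opt} this is not positive, so $r(b-\bc^2)\le b$. \qed

\subsection{Proof of Proposition~\ref{prop-gibbs}}

We use the usual differentiation argument for generic models. Let $\pi(q)$ be a monomial $q_l^i$ or $q_l^iq_{l+1}^j$ in the hidden layers, with $i,j\ge p_f$. Its coefficient in $\Xi$ is some $\theta^2>0$. Its Hessian is bounded above and below by $\pm C\,{\rm diag}\,f''(q_l)$. By \eqref{eq-hessian}, $\Xi$ stays convex when $\theta$ varies slightly.

The function $F_N(\theta)=N^{-1}\E\ln Z$ is convex. By the formula of Bates and Sohn and Gaussian concentration, it converges to $F(\theta)=\min{\cal P}$. At fixed $\mu$, ${\cal P}$ is a smooth function of $\theta$ which touches the convex function $F$ from above at the original $\theta$. Therefore $F$ is differentiable there, and $F_N'\to b\theta(1-\int\pi\,d\mu)$. Gaussian integration by parts gives $F_N'=b\theta(1-\E\langle\pi(R)\rangle)$. Hence $\E\langle\pi(R)\rangle\to\int\pi\,d\mu$.

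By the Stone--Weierstrass theorem, these monomials in $q_l,q_{l+1}$ and the constant span a dense subspace of $C([-1,1]^2)$. So each pair $(R_l,R_{l+1})$ converges in law to the corresponding marginal of $\mu$. By \eqref{eq-terrace}, $q(X,l+1)$ is a function of $q(X,l)$ when $l+1\le L/2$. The pair marginals therefore determine every limiting joint law. \qed

\section{RSB solution for the spherical glass}\label{app-rsb}

Here we prove Theorem~\ref{thm-chain}. We write $b=\beta^2$, $b_{\rm c}=\bc^2\le b_*$ and $\eta=b\epsilon$, and assume $b<b_{\rm c}$. The positive constants $c,C$ depend only on $f$ and $g$. The symbol $o(1)$ denotes a quantity bounded in absolute value by $C\sqrt\epsilon$, uniformly in $b$, $L$ and all indices and arguments. Norms are supremum norms.

\subsection{Each overlap is zero or close to $q_*$}

Write $u_l=u+v_l$. Then $v_l(0)=v_l'(0)=0$ and
\begin{equation}\label{eq-v}
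v_l''(r)=\chi_l(r)^{-2}-(1-r)^{-2}\ \ge\ 2(1-r)^{-3}\int(q'-r)_+\,d\mu_l(q')\ \ge0 .
\end{equation}
Let $q$ lie in the support of $\mu$, with $q_l>0$. Setting $q_l$ to zero cannot increase $U$, so
\begin{equation}\label{eq-local}
u(q_l)+v_l(q_l)\le bf(q_l)+2\eta g(q_l).
\end{equation}
Since $g(q)\le q^2\le2u(q)$, this gives $b_*\le(u/f)(q_l)\le b/(1-4\eta)$. By (A2), $q_l$ lies in an interval $J=[q_*-C\sqrt\epsilon,\,q_*+C\sqrt\epsilon]$. The same argument places every minimizer in \eqref{eq-B} inside $J$. It also shows that all layers are liquid if $b<b_*(1-4b_*\epsilon)$. From now on we may assume $b\ge b_*(1-5b_*\epsilon)$.

Put $y_l=\mu_l(J)$ and
\[
K(q,q')=2\int_0^1(q-r)_+(q'-r)_+(1-r)^{-3}dr .
\]
By \eqref{eq-v}, $v_l(q)\ge\int K(q,q')d\mu_l(q')\ge cy_l$ on $J$. If $y_l>0$, then \eqref{eq-local} and $bf\le u$ give $v_l\le2\eta$ somewhere on $J$. Hence $y_l\le C\epsilon$. Expanding \eqref{eq-v}, we obtain for $r\le\max J$
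\[
v_l''(r)=y_l\,[\,2(q_*-r)_+(1-r)^{-3}+o(1)\,].
\]

We now change variables to $z=g(q)$, and put $I=g(J)$ and $\psi=bf-u$. From here on $\psi$ and $v_l$ are functions of $z$, and primes on them denote derivatives in $z$. We have $\psi'(z_*)=O(\epsilon)$. On $I$, $\psi'''$ is bounded and
\begin{equation}\label{eq-expand}
\psi''=-\omega+o(1),\quad v_l=(K_0+o(1))y_l,\quad v_l'=(K_1+o(1))y_l,\quad |v_l''|\le Cy_l .
\end{equation}
The constants follow from Taylor's formula with $u'''=2(1-r)^{-3}$:
\[
K_0=K(q_*,q_*)=2u(q_*)-q_*^2,\qquad K_1=\frac{q_*^2}{(1-q_*)g'(q_*)},\qquad B=\frac{z_*K_1}{K_0}.
\]
In these variables $U=\sum_l(\psi-v_l)(z_l)+\eta\sum_lz_{l-1}z_l$, with $z_0=z_L=1$.

\subsection{The glassy layers are attached to the boundaries}

We have $\psi+\eta z^2=-(b_{\rm c}-b)(f+\epsilon g^2)-[u-b_{\rm c}(f+\epsilon g^2)]$. The square bracket is non-negative and vanishes somewhere on $I$. Hence
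\begin{equation}\label{eq-Delta}
\Delta\equiv-\max_{z\in I}\,[\psi(z)+\eta z^2]=(1+o(1))f(q_*)(b_{\rm c}-b)>0 .
\end{equation}
For small $\epsilon$ the hypothesis on $L$ gives $L\ge6+\eta/\Delta$.

Consider a maximal run of $r$ consecutive non-zero hidden coordinates in a support point of $\mu$. Use $z_{l-1}z_l\le(z_{l-1}^2+z_l^2)/2$. The run contributes to $U$ at most $-r\Delta$, plus $\eta/2$ for each boundary it touches. The contribution is non-negative, since the run could otherwise be erased with a gain. So the run touches exactly one boundary, and $r\le\eta/(2\Delta)\le L/2-3$.

By symmetry, each support point consists of a run $1,\dots,k$ and its mirror image. Let $w_k$ be the total mass of the points with a given $k\ge0$, and let $n$ be the largest $k$ with $w_k>0$. In the left half of the chain, $y_l=\sum_{k\ge l}w_k$. We keep only this half and extend it by $y_l=0$, $v_l=0$ for all $l>n$. Define $V_0=0$ and
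\[
V_k=\max_{z_1,\dots,z_k\in I}\ \sum_{l=1}^k\,[\psi(z_l)-v_l(z_l)+\eta z_{l-1}z_l],\qquad D_k=V_k-V_{k-1}.
\]
For $k\le n+1$ the two runs do not interact, so the best value of $U$ for runs of length $k$ is $2V_k$. Since $w_0=1-y_1>0$, the maximum of $U$ is $0$. Thus
\begin{equation}\label{eq-KKT}
V_k\le0\ \text{ for }k\le n+1,\qquad V_k=0\ \text{ if }w_k>0 .
\end{equation}

\subsection{Transfer recursion}

For $z\in[0,1]$ set $W_1(z)=\eta z$, $Z_0(z)=1$, and
\[
W_{k+1}(z)=\max_{s\in I}\,[W_k(s)+\psi(s)-v_k(s)+\eta sz].
\]
Then $V_k=W_{k+1}(0)$. Suppose that $W_k'=\eta Z_{k-1}$, where $Z_{k-1}$ is $C^1$ with values and slope in $[0,1]$. The derivative of the bracket is $O(\epsilon)$ at $s=z_*$ and has slope $-\omega+o(1)$ on $I$. So the maximizer $Z_k(z)$ is unique, equals $z_*+O(\epsilon)$, and solves
\begin{equation}\label{eq-Z}
\psi'(s)-v_k'(s)+\eta Z_{k-1}(s)+\eta z=0 .
\end{equation}
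It follows that $W_{k+1}'=\eta Z_k$, and that $Z_k$ is $C^1$ with
\begin{equation}\label{eq-Zprime}
Z_k'(z)=\frac{\eta}{(-\psi''+v_k''-\eta Z_{k-1}')(Z_k(z))}\in(0,C\epsilon].
\end{equation}
By induction these statements hold for all $k$. The maximizer in $V_k$ is therefore unique. Its coordinates are $g(q_l^{(k)})$, where
\begin{equation}\label{eq-profile}
g(q_l^{(k)})=Z_l\circ Z_{l+1}\circ\dots\circ Z_k(0),
\end{equation}
and we have
\begin{equation}\label{eq-D}
D_k=\max_{s\in I}\Big[\psi(s)-v_k(s)+\eta\int_0^sZ_{k-1}\Big].
\end{equation}

We compare $Z_k$ with a bulk solution. Consider the $C^1$ functions $Z:[0,1]\to[0,1]$ whose derivative has values in $[0,1]$ and is $1$-Lipschitz. This set is closed under uniform limits. By \eqref{eq-Z} and \eqref{eq-Zprime} with $v_k=0$, the map $Z_{k-1}\mapsto Z_k$ preserves the set and contracts distances by a factor $C\epsilon$. Let $Z_\infty$ be its fixed point, and put $W(z)=\eta\int_0^zZ_\infty$. Differentiation in $z$ shows that
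\[
\max_{s\in I}\,[W(s)+\psi(s)+\eta sz]=W(z)+\gamma
\]
for a constant $\gamma$. Choosing $s=z\in I$ gives $\gamma\ge-\Delta$. Choosing for $z$ a fixed point of $Z_\infty$ gives $\gamma\le-\Delta$. At $z=0$ we obtain
\begin{equation}\label{eq-bulk}
\max_{s\in I}\Big[\psi(s)+\eta\int_0^sZ_\infty\Big]=-\Delta .
\end{equation}

Let $d_k=Z_k-Z_\infty$. We have three relations:
\begin{align}
(\omega+o(1))\,d_k(z)&=\eta\,d_{k-1}(s)-v_k'(s)&&\text{with }s=Z_k(z),\label{eq-R1}\\
D_k&=-\Delta+\eta\int_0^sd_{k-1}-v_k(s)&&\text{for some }s\in I,\label{eq-R2}\\
\|d_k'\|&\le C\epsilon\,(\|d_k\|+y_k+\epsilon\|d_{k-1}'\|).\label{eq-R3}
\end{align}
For \eqref{eq-R1}, subtract the equations \eqref{eq-Z} for $Z_k$ and $Z_\infty$, and note that $\psi'+\eta Z_\infty$ has slope $-\omega+o(1)$. For \eqref{eq-R2}, subtract \eqref{eq-bulk} from \eqref{eq-D}. The difference of two maxima lies between the extremes of the difference of the two functions, and so is one of its values. For \eqref{eq-R3}, subtract the expressions \eqref{eq-Zprime} and use that $\psi''$ and $Z_\infty'$ are Lipschitz.

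Since $v_k$ and $v_k'$ are non-negative, \eqref{eq-R1} and \eqref{eq-R2} imply
\begin{equation}\label{eq-onesided}
\|(d_k)_+\|\le C\epsilon\,\|(d_{k-1})_+\|,\qquad D_k\le-\Delta-cy_k+\eta\,\|(d_{k-1})_+\| .
\end{equation}

\subsection{Layer-by-layer induction}

Put $A_k=d_k(z_*)$, and consider the statement
\[
({\rm H}_k):\qquad V_k=0,\qquad A_k>0,\qquad\|d_k'\|\le\sqrt\epsilon\,A_k .
\]
It implies $d_k=(1+o(1))A_k$ on all of $[0,1]$. The statement $({\rm H}_0)$ holds, with $A_0=1-z_*+O(\epsilon)$.

\begin{lemma}\label{lem-step}
Let $1\le k\le n+1$ and assume $({\rm H}_{k-1})$.
\begin{itemize}
\item[(i)] If $k=n+1$, then $\Delta\ge c\epsilon A_n$, and $D_l\le0$ for all $l>n$.
\item[(ii)] If $k\le n$, then $w_k>0$, $D_k=0$, and
\begin{align}
\Delta+K_0y_k&=(1+o(1))\,\eta z_*A_{k-1},\label{eq-balance}\\
\omega\,d_k(z)&=(1-B+o(1))\,\eta A_{k-1}+B\Delta/z_* .\label{eq-screen}
\end{align}
If in addition $B<1$, then $c\epsilon\le A_k/A_{k-1}\le C\epsilon$ and $({\rm H}_k)$ holds.
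\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq-R2}, \eqref{eq-expand} and $({\rm H}_{k-1})$,
\begin{equation}\label{eq-Dk}
D_k=-\Delta-(1+o(1))K_0y_k+(1+o(1))\eta z_*A_{k-1}.
\end{equation}
By \eqref{eq-KKT}, $D_k=V_k\le0$. Hence
\begin{equation}\label{eq-lower}
\Delta+y_k\ge c\epsilon A_{k-1}.
\end{equation}
If $k=n+1$, then $y_k=0$, so $\Delta\ge c\epsilon A_n$. For $l>n+1$, \eqref{eq-onesided} gives $D_l\le-\Delta+C\epsilon^2A_n<0$. This proves (i).

Let $k\le n$, and let $j\ge k$ be the first index with $w_j>0$. Then $y_j=y_k$, and $D_j=-V_{j-1}\ge0$ by \eqref{eq-KKT}. If $j>k$, \eqref{eq-onesided} gives $\Delta+y_k\le C\epsilon^2A_{k-1}$, which contradicts \eqref{eq-lower}. So $w_k>0$ and $V_k=D_k=0$, and \eqref{eq-Dk} becomes \eqref{eq-balance}.

In particular $\Delta$ and $y_k$ are $O(\epsilon A_{k-1})$. So \eqref{eq-R1} reads $\omega d_k(z)=(1+o(1))\eta A_{k-1}-K_1y_k$. Eliminating $y_k$ with \eqref{eq-balance} gives \eqref{eq-screen}. If $B<1$, it follows that $c\epsilon A_{k-1}\le d_k\le C\epsilon A_{k-1}$. Then \eqref{eq-R3} gives $\|d_k'\|\le C\epsilon^2A_{k-1}\le C\epsilon A_k\le\sqrt\epsilon A_k$.
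\end{proof}

The constants in this lemma do not depend on $k$, so it can be iterated any number of times at fixed $\epsilon$.

{\it The case $B<1$.} The statements $({\rm H}_0),\dots,({\rm H}_n)$ hold, and $w_0,\dots,w_n$ are positive. For $1\le k<n$, \eqref{eq-balance} at index $k+1$ gives $\Delta\le C\epsilon A_k\le C\epsilon^2A_{k-1}$. The terms $\Delta$ in \eqref{eq-balance} and \eqref{eq-screen} at index $k$ are then negligible, and
\begin{equation}\label{eq-rate}
A_k=(1+o(1))\,\rho A_{k-1},\qquad y_k\ge c\epsilon A_{k-1}\ge(c\epsilon)^k\qquad(1\le k<n).
\end{equation}
Part (i) gives $\Delta\ge(c\epsilon)^{n+1}$. So $n\to\infty$ as $b\uparrow b_{\rm c}$.

{\it The case $B>1$.} If $n=0$, part (i) gives $\Delta\ge c\epsilon$. Hence $n\ge1$ for $b$ close to $b_{\rm c}$. If $n\ge1$, \eqref{eq-screen} with $k=1$ gives $d_1\le C\Delta$. By \eqref{eq-onesided}, $D_l\le-\Delta+C\epsilon\Delta<0$ for all $l\ge2$. As $D_n\ge0$ by \eqref{eq-KKT}, we conclude that $n=1$.

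In both cases we have shown that
\begin{equation}\label{eq-compl}
y_l\ge0,\qquad D_l\le0,\qquad y_lD_l=0\qquad\text{for all }l\ge1 .
\end{equation}

Setting $x_k=1-y_k$ gives \eqref{eq-terrace}, and the $x_k$ increase strictly because the weights are positive. Each $Z_l$ with $l\ge1$ is strictly increasing, and $Z_{k+1}(0)>0$. So \eqref{eq-profile} is strictly increasing in $k$. Monotonicity in $l$ needs proof only when $n\ge2$, and hence $B<1$. Then $d_l>d_{l+1}$, that is $Z_l>Z_{l+1}$, for $l<n$. Write $z_l=g(q_l^{(k)})$, so that $z_k>z_{k+1}=0$. Downward induction gives $z_l=Z_l(z_{l+1})>Z_{l+1}(z_{l+2})=z_{l+1}$.

\subsection{Variation of the temperature and the depth}

\begin{lemma}\label{lem-mono}
The quantities $y_l$ and $Z_l$ do not depend on $L$, and $y_l$ is a non-decreasing Lipschitz function of $b$.
\end{lemma}

\begin{proof}
Compare two admissible pairs $(b,L)$ and $(\tilde b,\tilde L)$ with $t=\tilde b-b\ge0$. Put
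\[
Y=\max_l|\tilde y_l-y_l|,\qquad P=\sup_l\|\tilde Z_l-Z_l\| .
\]
By \eqref{eq-profile} and \eqref{eq-Zprime}, $|\tilde q_l^{(k)}-q_l^{(k)}|\le CP$. We have $1-r-\chi_l(r)=\sum_{k\ge l}w_k\phi_k$, where $\phi_k=(q_l^{(k)}-r)_+$. The sequence $\phi_k$ is non-decreasing and equals $(q_*-r)_++o(1)$. Summation by parts gives
\begin{align*}
\chi_l(r)-\tilde\chi_l(r)&=(\tilde y_l-y_l)\phi_l+\sum_{k>l}(\tilde y_k-y_k)(\phi_k-\phi_{k-1})+\sum_{k\ge l}\tilde w_k(\tilde\phi_k-\phi_k)\\
&=(\tilde y_l-y_l)(q_*-r)_++o(1)(Y+P).
\end{align*}
Integrating \eqref{eq-v}, we find on $I$
\[
\tilde v_l-v_l=K_0(\tilde y_l-y_l)+o(1)(Y+P),\qquad|\tilde v_l'-v_l'|\le CY+C\sqrt\epsilon\,P .
\]
Now \eqref{eq-Z} gives $P\le C(t+Y)+C\sqrt\epsilon\,P$, so $P\le C(t+Y)$. Then \eqref{eq-D} gives
\begin{equation}\label{eq-response}
\tilde D_l-D_l=f(q_*)\,t-K_0(\tilde y_l-y_l)+o(1)(t+Y).
\end{equation}
On the other hand, \eqref{eq-compl} implies $(\tilde y_l-y_l)(\tilde D_l-D_l)\ge0$. Applying this at an index which attains $Y$, we get $Y\le Ct$. For $t=0$ it follows that $Y=P=0$, which is the independence of $L$. If $t>0$ and $\tilde y_l<y_l$, then \eqref{eq-response} gives $\tilde D_l>D_l$, a contradiction.
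\end{proof}

Define $\beta_n^2=b_n=\sup\{b<b_{\rm c}:y_n(b)=0\}$ for $n\ge1$. By Lemma~\ref{lem-mono}, layer $n$ is glassy exactly when $b>b_n$. For $B>1$ this completes the proof of (b).

Let $B<1$. Then $b_n<b_{\rm c}$ for every $n$, since the number of glassy layers diverges as $b\uparrow b_{\rm c}$. As $b\downarrow b_n$ we have $y_n\to0$. By \eqref{eq-rate}, $y_{n+1}>0$ would force $y_n\ge(c\epsilon)^n$. Hence $b_n<b_{n+1}$. In the same limit, \eqref{eq-balance} with $k=n$ and \eqref{eq-rate} give
\[
\Delta\big|_{b=b_n}=b_*z_*(1-z_*)\,\epsilon\,\rho^{\,n-1}e^{O(n\sqrt\epsilon)} .
\]
Together with \eqref{eq-Delta} this is \eqref{eq-betan}, which also shows that $\beta_n\to\bc$. This proves (a) and completes the proof of Theorem~\ref{thm-chain}. \qed

\end{document}
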